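# A SHORT CONVERGENCE PROOF FOR A PARALLEL MULTISPLITTING METHOD WITH CANCELLATION-FREE SPLITTINGS OF AN H-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Martins and Trigo for the Multisplitting Unsymmetric Modified Accelerated Overrelaxation (MUSMAOR) method. It covers every H-matrix and their whole range of diagonal relaxation matrices. The splittings are assumed to be free of cancellation. The original proof uses this assumption without stating it, and we show that the theorem is false without it. Our argument takes the componentwise maximum of the vectors computed from an eigenvector in one iteration. It needs no Perron–Frobenius theory, no weighted norm and no estimates of triangular inverses.

*AMS Mathematics Subject Classification:* 65F10

*Key Words:* multisplitting, H-matrix, accelerated overrelaxation, spectral radius.

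## 1. Introduction

We are concerned with the parallel solution of

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n,n}$ is nonsingular and $b\in\mathbb R^n$. In the multisplitting methods of O'Leary and White [1], each processor updates the current approximation with its own splitting of $A$. The results are then averaged with non-negative diagonal weights.

Relaxed versions were studied by Frommer and Mayer [2], Wang [3], and Evans, Wang and Bai [4]. In [5], Martins and Trigo introduced the MUSMAOR method, in which every processor makes a forward and a backward sweep, with parameters that may vary from row to row. Their main theorem gives convergence for H-matrices. Its bound on the relaxation parameters is the classical one, found for chaotic relaxation in [6] and for the SSOR method in [7].

The proof in [5], which follows [4], bounds the inverses of the triangular factors and majorizes the iteration matrix by a product of non-negative matrices. It then perturbs these to make them irreducible, and majorizes again to obtain a common Perron vector. The shortest earlier arguments of this kind known to us, such as [8, Lemma 2.4] for unrelaxed splittings, avoid the perturbation. They still construct a positive vector and carry it through the inverse of each splitting.

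For diagonally dominant matrices there is another classical approach, which is to assume an eigenvalue of modulus at least one and reach a contradiction. Bagnara [9] gives an eigenvalue proof for the Jacobi and Gauss–Seidel methods. In [10, Theorem 4.16] the approach is applied to the symmetric Gauss–Seidel method, through a matrix of order $2n$ that couples the two sweeps.

In this paper we start from the same assumption. The step we add, which we have not seen used for this problem, is to take the componentwise maximum over all processors and both sweeps. This one vector handles the triangular solves, their composition and the averaging together, so that the triangle inequality suffices.

## 2. The multisplitting algorithm

Throughout, absolute values and inequalities of vectors and matrices are understood entrywise. Suppose that $D=\operatorname{diag}(A)$ is nonsingular, and put $B=D-A$. For $i=1,\dots,\alpha$, let

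$$B=L_i+U_i+W_i, \tag{2.1}$$

where $L_i$ is strictly lower triangular, $U_i$ is strictly upper triangular and $W_i$ has zero diagonal. The weights $E_i$ are non-negative diagonal matrices with $\sum_iE_i=I$.

We call the splittings *cancellation-free* if

$$|L_i|+|U_i|+|W_i|=|B|,\qquad i=1,\dots,\alpha. \tag{2.2}$$

Let $R_1,R_2,\Omega_1,\Omega_2$ be real diagonal matrices. Given the current vector $x$, processor $i$ computes $y^{(i)}$ and then $z^{(i)}$ from

$$Dy^{(i)}=(I-\Omega_1)Dx+R_1L_iy^{(i)}+(\Omega_1-R_1)L_ix+\Omega_1(U_i+W_i)x+\Omega_1b, \tag{2.3}$$

$$Dz^{(i)}=(I-\Omega_2)Dy^{(i)}+R_2U_iz^{(i)}+(\Omega_2-R_2)U_iy^{(i)}+\Omega_2(L_i+W_i)y^{(i)}+\Omega_2b. \tag{2.4}$$

Both systems are triangular with diagonal $D$, so they are uniquely solvable. The next iterate is $\sum_iE_iz^{(i)}$. The iteration matrix is therefore

$$
\begin{aligned}
\ell_M=\sum_iE_i\,&(D-R_2U_i)^{-1}\big[(I-\Omega_2)D+(\Omega_2-R_2)U_i+\Omega_2(L_i+W_i)\big]\\
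\times\,&(D-R_1L_i)^{-1}\big[(I-\Omega_1)D+(\Omega_1-R_1)L_i+\Omega_1(U_i+W_i)\big],
\end{aligned}\tag{2.5}
$$

which is the MUSMAOR matrix $\ell_M(R_1,R_2,\Omega_1,\Omega_2)$ of [5, (2.4)–(2.5)]. In particular, for $b=0$ and any $x\in\mathbb C^n$,

$$\ell_Mx=\sum_iE_iz^{(i)}. \tag{2.6}$$

**Remarks**

(I) Condition (2.2) holds automatically for the usual choice, in which each entry of $L_i$ and $U_i$ is either zero or the corresponding entry of $B$. It is not written in the statement of [5, Theorem 1], but the proof there uses it in passing from (4.6)–(4.7) to (4.8).

(II) The theorem is false if (2.2) is omitted. Take $n=2$, $\alpha=1$, $A=E_1=R_j=\Omega_j=I$ for $j=1,2$, and

$$L_1=\begin{pmatrix}0&0\\2&0\end{pmatrix},\qquad U_1=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad W_1=-L_1-U_1 .$$

Then $B=0$, and every hypothesis of Theorem 1 below holds except (2.2). Since $L_1^2=U_1^2=0$, formula (2.5) gives $\ell_M=U_1L_1=\operatorname{diag}(4,0)$, whose spectral radius is $4$.

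## 3. Notation and an auxiliary result

We write $\rho(G)$ for the spectral radius of a square matrix $G$, and $\omega_j^l$ for the $l$-th diagonal entry of $\Omega_j$. We also put

$$J=|D|^{-1}|B|\ge0 .$$

**Definition 1.** *The matrix $A$ is an H-matrix if its comparison matrix $\langle A\rangle=|D|-|B|$ is nonsingular and $\langle A\rangle^{-1}\ge0$.*

The only result we use without proof is the basic fact that $G^k\to0$ when $\rho(G)<1$ [11, Chapter 1].

Both cases of the following lemma are well known. The first belongs to the standard theory of H-matrices (see [12, Chapter 3]), and the second is the Collatz–Wielandt lower bound.

**Lemma 1.** *Let $A$ be an H-matrix, and let $\theta=1$ or $\theta>\rho(J)$. If $u\ge0$ and $\theta u\le Ju$, then $u=0$.*

*Proof.* If $\theta=1$, then $\langle A\rangle u=|D|(u-Ju)\le0$, and multiplying by $\langle A\rangle^{-1}\ge0$ gives $u\le0$. If $\theta>\rho(J)$, iterating the inequality gives $u\le(J/\theta)^ku\to0$. □

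## 4. Convergence results

The following is [5, Theorem 1], with the assumption (2.2) made explicit.

**Theorem 1.** *Let $A\in\mathbb R^{n,n}$ be an H-matrix, with splittings (2.1) satisfying (2.2). If*

$$0\le R_j\le\Omega_j,\qquad 0<\omega_j^l<\frac{2}{1+\rho(J)},\qquad l=1,\dots,n,\quad j=1,2, \tag{4.1}$$

*then $\rho(\ell_M)<1$.*

*Proof.* Let $\ell_Mx=\lambda x$ with $x\in\mathbb C^n$ and $|\lambda|\ge1$. We show that $x=0$. Compute $y^{(i)}$ and $z^{(i)}$ from $x$ by (2.3)–(2.4) with $b=0$, and define $u\ge0$ by

$$u_l=\max_{1\le i\le\alpha}\ \max\big\{|y^{(i)}_l|,\ |z^{(i)}_l|\big\},\qquad l=1,\dots,n.$$

By (2.6),

$$|x|\le|\lambda x|\le\sum_iE_i|z^{(i)}|\le u. \tag{4.2}$$

Thus $x$, $y^{(i)}$ and $z^{(i)}$ are all bounded in absolute value by $u$. Take absolute values in (2.3) and (2.4) and multiply by $|D|^{-1}$. Since $R_j$ and $\Omega_j-R_j$ are non-negative diagonal matrices with sum $\Omega_j$, condition (2.2) gives

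$$|y^{(i)}|\le|I-\Omega_1|u+\Omega_1Ju,\qquad |z^{(i)}|\le|I-\Omega_2|u+\Omega_2Ju. \tag{4.3}$$

In each row $l$, one of these left-hand sides equals $u_l$. Hence, with $\omega=\omega_1^l$ or $\omega=\omega_2^l$,

$$u_l\le|1-\omega|\,u_l+\omega\,(Ju)_l,\qquad\text{that is,}\qquad \min\Big\{1,\frac2\omega-1\Big\}\,u_l\le(Ju)_l .$$

So $\theta u\le Ju$, where $\theta$ is the least of $1$ and all the numbers $2/\omega_j^l-1$. By (4.1), $\theta=1$ or $\theta>\rho(J)$. Lemma 1 gives $u=0$, and (4.2) gives $x=0$. □

**Remarks**

(III) The one-sweep methods listed in [5] have $R_2=\Omega_2=0$, which (4.1) excludes. The same proof covers them, with (4.1) required only for $j=1$. Indeed, $z^{(i)}=y^{(i)}$ in this case, so only the first inequality in (4.3) is needed, and $\theta$ is formed from $\Omega_1$ alone.

(IV) The proof also gives a result for splittings with cancellation. Let $C\ge|L_i|+|U_i|+|W_i|$ for all $i$, and redefine $J=|D|^{-1}C$. If $\rho(J)<1$ and (4.1) holds for this $J$, then $\rho(\ell_M)<1$. The inequalities (4.3) remain valid and now $\theta>\rho(J)$, so $u\le(J/\theta)^ku\to0$.

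Finally, we recover [5, Theorem 2], which concerns the extrapolated method.

**Theorem 2.** *Under the hypotheses of Theorem 1, if $0<\beta<2/(1+\rho(\ell_M))$, then*

$$\rho\big(\beta\ell_M+(1-\beta)I\big)<1 .$$

*Proof.* Put $r=\rho(\ell_M)$, so that $r<1$ by Theorem 1. Every eigenvalue of $\beta\ell_M+(1-\beta)I$ has modulus at most $\beta r+|1-\beta|$. This equals $1-\beta(1-r)$ if $\beta\le1$, and $\beta(1+r)-1$ if $\beta>1$. In both cases it is less than $1$. □
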